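# A Short Proof of the Fréchet Bound with Overlapping Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Doan, Li and Natarajan (2015). The theorem concerns consistent, finitely supported marginals on a cover with the running intersection property. It states that the largest expected value of a maximum of affine functions equals the optimal value of a compact linear program. We decompose a feasible solution in the way that a flow is decomposed into paths: find one scenario among its positive entries, subtract it, and repeat. The validity and the tightness of the bound both follow from this decomposition. The proof needs no extension theorem for marginals, no conditional distributions and no duality. It also produces a worst-case distribution with no more atoms than the linear program has variables.

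*Key words:* distributionally robust optimization, Fréchet bounds, overlapping marginals, flow decomposition

## 1. Introduction

A risk manager often knows how small groups of losses are distributed without knowing the distribution of all the losses together. A conservative response is to evaluate risk under the least favorable joint distribution that fits this information. For Conditional Value-at-Risk, the formula of Rockafellar and Uryasev (2000) leads to the problem of maximizing the expectation of a convex piecewise linear function.

Bounds of this type are known for univariate marginals (see Meilijson and Nadas (1979), Bertsimas et al. (2006)) and for disjoint groups (see Doan and Natarajan (2012)). Doan et al. (2015) obtained an exact linear program for finitely supported marginals on overlapping groups with the running intersection property. Dhara et al. (2021) treat a variant with uncertain bivariate marginals on a tree. Our aim is a simpler proof of the theorem of Doan et al. (2015) in its full generality.

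### 1.1. Problem Setup

We keep the notation of Doan et al. (2015). Let $\mathcal N=\{1,\dots,N\}$, $\mathcal M=\{1,\dots,M\}$ and $\mathcal R=\{1,\dots,R\}$. Given $\boldsymbol a_j\in\Re^N$ and $b_j\in\Re$ for $j\in\mathcal M$, put
$$
\varphi(\boldsymbol c)=\max_{j\in\mathcal M}\left(\boldsymbol c^T\boldsymbol a_j+b_j\right).
$$
A *cover* is a family $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ of sets whose union is $\mathcal N$. The restriction of a vector $\boldsymbol c$ to an index set $\mathcal K$ is written $\boldsymbol c_{\mathcal K}$. The restrictions of $\boldsymbol c$ and $\boldsymbol a_j$ to $\mathcal J_r$ are abbreviated to $\boldsymbol c_r$ and $\boldsymbol a_{jr}$.

Let $\eta_i$ be the reciprocal of the number of sets in $\mathcal E$ that contain $i$. With $\circ$ denoting the entrywise product, we have
$$
\sum_{r\in\mathcal R}\boldsymbol c_r^T(\boldsymbol\eta_r\circ\boldsymbol a_{jr})=\boldsymbol c^T\boldsymbol a_j. \tag{1}
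$$

### 1.2. Fréchet Class of Distributions

For each $r\in\mathcal R$, we are given a probability distribution $\theta_r$ on $\Re^{\mathcal J_r}$ with finite support $\mathcal C_r$ of size $C_r$.

**Definition 1.** The *Fréchet class* $\Theta_{\mathcal E}$ consists of the distributions on $\Re^N$ whose marginal on $\mathcal J_r$ is $\theta_r$ for every $r$. The *Fréchet bound* is
$$
M_{\mathcal E}(\varphi)=\sup_{\theta\in\Theta_{\mathcal E}}\mathbb E_\theta[\varphi(\tilde{\boldsymbol c})].
$$

Every member of $\Theta_{\mathcal E}$ is concentrated on the finite set of *scenarios*
$$
\mathcal C=\{\boldsymbol c\in\Re^N:\ \boldsymbol c_r\in\mathcal C_r\ \text{for all } r\in\mathcal R\}.
$$

Doan et al. (2015) first show that their linear program is an upper bound by conditioning on the maximizing index $j$. For tightness, they normalize the variables belonging to each $j$ of positive probability. A lemma upgrades the consistency constraints of the program to consistency of all pairs of marginals. The extension theorem of Vorob'ev (1962) and Kellerer (1964) then supplies a joint distribution for each $j$, and these distributions are mixed.

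That argument can be shortened by treating $j$ as an extra coordinate and quoting the exactness of local consistency on junction trees. This, however, moves the work into the quoted result. Its usual proof glues whole distributions together through a product of conditional distributions (see Wainwright and Jordan (2008)). Kolman and Koutecký (2015) instead clear denominators and match integral solutions along a tree decomposition.

The proof below replaces the gluing of distributions by the choice of a single scenario, for which only the signs of the variables matter. Its two ideas are classical. Repeated subtraction is the method behind the decomposition of doubly stochastic matrices (Birkhoff (1946)) and of flows (Ford and Fulkerson (1962)). Extending an assignment along an acyclic structure without backtracking goes back to Freuder (1982) and Beeri et al. (1983). Closest in spirit is an observation of Abramsky et al. (2017): when a largest jointly realizable part is removed from consistent marginals, no scenario lies in the support of the remainder. The statement of our Lemma 1 is a form of the junction tree result and is not new. Our contribution is the direct proof of the Fréchet bound that these ideas give.

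In Section 2, we prove the decomposition and the theorem. In Section 3, which the proof does not need, we bound the support of the resulting worst-case distribution and give an example. Section 4 concludes.

## 2. Fréchet Bound for a Regular Cover

### 2.1. Regular Cover

For $r\in\mathcal R$, let
$$
\mathcal K_r=\mathcal J_r\cap(\mathcal J_1\cup\dots\cup\mathcal J_{r-1}),
$$
so that $\mathcal K_1=\emptyset$. The *running intersection property* (RIP) requires that for each $r\ge2$ there be an index $\sigma_r<r$ with $\mathcal K_r\subseteq\mathcal J_{\sigma_r}$. We take the smallest such index. A cover that can be ordered in this way is called *regular*. We work under the standing assumption of Doan et al. (2015).

**Assumption 1.** *The sets $\mathcal J_1,\dots,\mathcal J_R$ satisfy the RIP. The marginals are consistent, meaning that $\theta_r$ and $\theta_s$ have the same marginal on $\mathcal J_r\cap\mathcal J_s$ for all $r,s\in\mathcal R$.*

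When $\mathcal K_r\ne\emptyset$, let $\mathcal C_{\mathcal K_r}$ be the support of the common marginal of $\theta_r$ and $\theta_{\sigma_r}$ on $\mathcal K_r$.

The linear program has variables $\vartheta_{j,r}(\boldsymbol h)$ and $\lambda_j$, where $j\in\mathcal M$, $r\in\mathcal R$ and $\boldsymbol h\in\mathcal C_r$. We first single out its homogeneous constraints.

**Definition 2.** A vector $\boldsymbol z=(\vartheta,\lambda)$ is *balanced* if, for all $j\in\mathcal M$ and $r\in\mathcal R$,
$$
\vartheta_{j,r}(\boldsymbol h)\ge0,\qquad\forall\,\boldsymbol h\in\mathcal C_r, \tag{2}
$$
$$
\sum_{\boldsymbol h\in\mathcal C_r}\vartheta_{j,r}(\boldsymbol h)=\lambda_j, \tag{3}
$$
and, whenever $\mathcal K_r\neq\emptyset$,
$$
\sum_{\boldsymbol h\in\mathcal C_r:\ \boldsymbol h_{\mathcal K_r}=\boldsymbol u}\vartheta_{j,r}(\boldsymbol h)
=\sum_{\boldsymbol h\in\mathcal C_{\sigma_r}:\ \boldsymbol h_{\mathcal K_r}=\boldsymbol u}\vartheta_{j,\sigma_r}(\boldsymbol h),
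\qquad\forall\,\boldsymbol u\in\mathcal C_{\mathcal K_r}. \tag{4}
$$

For $j\in\mathcal M$ and $\boldsymbol c\in\mathcal C$, let $\boldsymbol e(j,\boldsymbol c)$ be the vector with $\lambda_j=1$, with $\vartheta_{j,r}(\boldsymbol c_r)=1$ for every $r$, and with all other entries zero. This vector is balanced. Conditions (2) and (3) are immediate. Both sides of (4) equal one for the index $j$ and the value $\boldsymbol u=\boldsymbol c_{\mathcal K_r}$, and they vanish otherwise.

**Lemma 1.** *Under Assumption 1, a vector is balanced if and only if it is a nonnegative combination of the vectors $\boldsymbol e(j,\boldsymbol c)$.*

*Proof.* Nonnegative combinations preserve (2)–(4). For the converse, let $\boldsymbol z$ be balanced and use induction on the number of positive entries of $\vartheta$. If there are none, then $\boldsymbol z=\boldsymbol 0$ by (3). Otherwise (3) gives an index $j$ with $\lambda_j>0$.

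*Find a scenario.* We fix the coordinates of $\boldsymbol c$ on $\mathcal J_1,\dots,\mathcal J_R$ in turn, so that $\boldsymbol c_r\in\mathcal C_r$ and $\vartheta_{j,r}(\boldsymbol c_r)>0$. At step $r$, the coordinates of $\mathcal J_r$ that are already fixed are those in $\mathcal K_r$. Sum $\vartheta_{j,r}(\boldsymbol h)$ over the $\boldsymbol h\in\mathcal C_r$ that agree with them. If $\mathcal K_r=\emptyset$, the sum is $\lambda_j>0$ by (3). Otherwise it is at least $\vartheta_{j,\sigma_r}(\boldsymbol c_{\sigma_r})>0$, by (4) with $\boldsymbol u$ the restriction of $\boldsymbol c_{\sigma_r}$ to $\mathcal K_r$. So some term $\vartheta_{j,r}(\boldsymbol h)$ is positive, and we set $\boldsymbol c_r=\boldsymbol h$.

*Subtract it.* Let $t=\min_r\vartheta_{j,r}(\boldsymbol c_r)>0$. The vector $\boldsymbol z-t\,\boldsymbol e(j,\boldsymbol c)$ satisfies (3) and (4) by linearity. By the choice of $t$, it satisfies (2) and has fewer positive $\vartheta$-entries than $\boldsymbol z$. The induction hypothesis applies to it. $\square$

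### 2.2. The Fréchet Upper Bound

The following is Theorem 1 of Doan et al. (2015), and program (5) is their program (16).

**Theorem 1.** *Let the cover $\mathcal E$ and the finitely supported marginals $\{\theta_r\}_{r\in\mathcal R}$ satisfy Assumption 1. Let $M^{\mathrm P}_{\mathcal E}(\varphi)$ be the value of the linear program*
$$
\begin{aligned}
\max_{\vartheta,\lambda}\quad&\sum_{j\in\mathcal M}\sum_{r\in\mathcal R}\sum_{\boldsymbol h\in\mathcal C_r}\boldsymbol h^T(\boldsymbol\eta_r\circ\boldsymbol a_{jr})\,\vartheta_{j,r}(\boldsymbol h)+\sum_{j\in\mathcal M}b_j\lambda_j\\
\text{s.t.}\quad&\textit{(Balance):}\quad (2),\ (3),\ (4),\\
&\textit{(Marginals):}\quad\sum_{j\in\mathcal M}\vartheta_{j,r}(\boldsymbol h)=\theta_r(\boldsymbol h),\qquad\forall\,\boldsymbol h\in\mathcal C_r,\ \forall\,r\in\mathcal R.
\end{aligned}\tag{5}
$$
*Then $M_{\mathcal E}(\varphi)=M^{\mathrm P}_{\mathcal E}(\varphi)$, and some distribution in $\Theta_{\mathcal E}$ attains this value.*

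*Proof.* By Lemma 1, the balanced vectors are exactly the sums
$$
\boldsymbol z=\sum_{j\in\mathcal M}\sum_{\boldsymbol c\in\mathcal C}w(j,\boldsymbol c)\,\boldsymbol e(j,\boldsymbol c),\qquad w\ge0.
$$
Substitute this into (5) and put $\theta(\boldsymbol c)=\sum_jw(j,\boldsymbol c)$. The marginal constraints become $\sum_{\boldsymbol c:\,\boldsymbol c_r=\boldsymbol h}\theta(\boldsymbol c)=\theta_r(\boldsymbol h)$. They force total mass one, and so say precisely that $\theta\in\Theta_{\mathcal E}$. By (1), the objective becomes
$$
\sum_{\boldsymbol c\in\mathcal C}\sum_{j\in\mathcal M}w(j,\boldsymbol c)\left(\boldsymbol c^T\boldsymbol a_j+b_j\right)\ \le\ \sum_{\boldsymbol c\in\mathcal C}\theta(\boldsymbol c)\varphi(\boldsymbol c)=\mathbb E_\theta[\varphi(\tilde{\boldsymbol c})]. \tag{6}
$$
Every $\theta\in\Theta_{\mathcal E}$ arises from a $w$ that gives equality in (6): place each mass $\theta(\boldsymbol c)$ on an index $j$ that attains $\varphi(\boldsymbol c)$. Hence the two problems have the same value.

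By consistency, a feasible solution of (5) is given by $\lambda_1=1$, $\vartheta_{1,r}=\theta_r$ for all $r$, and zeros elsewhere. The feasible set is closed and bounded, so (5) has an optimal solution. By (6), the corresponding $\theta$ attains the bound. $\square$

We add three remarks on the proof.

(a) The proof does not assume that $\Theta_{\mathcal E}$ is nonempty. The Vorob'ev–Kellerer theorem, for finitely supported marginals under the RIP, is therefore a consequence of the argument. In the original proof it is an input.

(b) The RIP enters at one point, where the coordinates already fixed in $\mathcal J_r$ must lie in a single earlier set. Only the pairs $(r,\sigma_r)$ are compared, so no lemma on the consistency of the other pairs is needed.

(c) Nothing is normalized. Indices $j$ and overlap values $\boldsymbol u$ of zero mass thus require no separate treatment.

## 3. Worst-Case Distributions

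### 3.1. Size of the Support

The proof of Lemma 1 is an algorithm that uses only comparisons and subtractions. Sparse worst-case distributions exist by Carathéodory's theorem, and sparse solutions of related marginal problems have been computed by other methods (see Atserias and Kolaitis (2021), Altschuler and Boix-Adserà (2023)). Here the proof itself produces one.

**Proposition 1.** *Under the hypotheses of Theorem 1, apply the procedure of Lemma 1 to an optimal solution $\boldsymbol z$ of (5). The resulting worst-case distribution has at most $M\sum_rC_r$ atoms. If $\boldsymbol z$ is a vertex of the feasible set, it has at most $\sum_rC_r$ atoms.*

*Proof.* Write the output as $\boldsymbol z=\sum_{k=1}^Tt_k\boldsymbol e_k$ with $t_k>0$, in the order of subtraction. The distribution has at most $T$ atoms. Step $k$ reduces to zero a $\vartheta$-entry at which $\boldsymbol e_k$ equals one and all later vectors vanish. Hence $T\le M\sum_rC_r$, and the $\boldsymbol e_k$ are linearly independent.

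Suppose that $T$ exceeds $\sum_rC_r$, the number of marginal constraints. Then some nonzero vector $\boldsymbol d=\sum_ks_k\boldsymbol e_k$ makes the left-hand sides of all these constraints vanish. For small $\epsilon>0$, both vectors $\boldsymbol z\pm\epsilon\boldsymbol d=\sum_k(t_k\pm\epsilon s_k)\boldsymbol e_k$ are feasible. So $\boldsymbol z$ is not a vertex. $\square$

### 3.2. Example

Let $N\ge3$, let $\mathcal J_r=\{r,r+1\}$ for $r=1,\dots,N-1$, and let each $\theta_r$ be uniform on $\{0,1\}^2$. Doan et al. (2015) use these marginals with $N=4$. Take
$$
\varphi(\boldsymbol c)=\max\Big\{\sum_{i\in\mathcal N}c_i-(N-1),\ 0\Big\}.
$$
On binary vectors, $\varphi$ is the indicator of $11\cdots1$, so the Fréchet bound is at most $\theta_1(1,1)=1/4$. This value is attained in (5) by the feasible solution whose nonzero entries are
$$
\lambda_1=\tfrac14,\quad\lambda_2=\tfrac34,\quad
\vartheta_{1,r}(1,1)=\vartheta_{2,r}(0,0)=\vartheta_{2,r}(0,1)=\vartheta_{2,r}(1,0)=\tfrac14\quad(r\in\mathcal R).
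$$
Four subtractions, each of weight $1/4$, exhaust this solution:
$$
\boldsymbol e(1,\,1111\cdots),\qquad\boldsymbol e(2,\,0000\cdots),\qquad\boldsymbol e(2,\,0101\cdots),\qquad\boldsymbol e(2,\,1010\cdots).
$$
The uniform distribution on these four scenarios is therefore a worst case for every $N\ge 3$. In contrast, gluing the same measures $\vartheta_{2,r}$ by conditional independence gives positive mass to every binary string without adjacent ones. There are at least $2^{\lceil N/2\rceil}$ such strings.

## 4. Conclusion

We have reproved the exact linear programming bound of Doan et al. (2015) for consistent, finitely supported marginals on a regular cover. The running intersection property lets us find a scenario among the positive entries of any nonzero balanced vector. Repeated subtraction then writes every feasible solution as a combination of scenarios, and substituting this combination into the linear program gives the Fréchet problem. The induction relies on finite supports, as does the statement of the theorem, and we make no claim about continuous marginals.
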